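# Almost Sure Convergence and Divergence of Alternating Conditional Expectations

Claude

*Autonomous unpublished manuscript*

We study the pointwise behavior of the ACE algorithm, run with exact conditional expectations, when the compactness assumption of Breiman and Friedman is dropped. Suppose that the starting function has a nonzero component in the top eigenspace, so that the iterates converge in mean square. For two variables with information density $\iota$, we prove almost sure convergence when $\int_0^\infty P(\iota>t)^{1/2}dt<\infty$. This tail condition is exact. Every tail bound with an infinite integral admits a positive joint density, with uniform marginals and optimal transformations unique up to sign, for which the iterates are almost surely unbounded. The inner loop (backfitting) can also be almost surely unbounded, with a binary response and two predictors that have no joint density. In both loops the $n$th iterate is almost surely $o(\log\log n)$, and in neither can this bound be improved.

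KEY WORDS: ACE; Backfitting; Maximal correlation; Orthogonal series.

## 1. INTRODUCTION

The output of the ACE algorithm of Breiman and Friedman (1985, hereafter BF) is a set of curves. Given a response $Y$ and predictors $\mathbf X=(X_1,\ldots,X_p)$, the algorithm seeks mean-zero functions minimizing $E[\theta(Y)-\sum_j\phi_j(X_j)]^2$ subject to $E\theta^2=1$, and the analyst reads their graphs. The convergence theory, however, is stated in mean square. We ask whether the curves converge at almost every point.

BF assume that the pairwise conditional expectation operators are compact. Convergence is then geometric, and the answer is yes. Suppose that $(\mathbf X,Y)$ has a density $k$ with respect to the product of the laws of $\mathbf X$ and $Y$, and call $\iota=\log k(\mathbf X,Y)$ the *information density*. For $p=1$, the sufficient condition for compactness given by BF is
$$Ee^{\iota}<\infty .\tag{1.1}$$

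Mean square convergence does not need compactness. The inner loop always converges, and the outer loop converges whenever its start has a nonzero component in the top eigenspace (Assumption 2.1). Under that assumption on the outer loop, we find how far the pointwise conclusion extends.

1. For any $p$, the response transformations converge almost surely if
$$\int_0^\infty\sqrt{P(\iota>t)}\,dt<\infty .\tag{1.2}$$
For $p=1$, so do the predictor transformations. Thus the exponential moment in (1.1) can be replaced by any moment of order greater than two.

2. No weaker tail bound suffices, even for two uniform variables and the usual start $Y/\|Y\|$. In particular, neither finite mutual information nor $E\iota^2<\infty$ suffices.

3. The inner loop can diverge almost surely with a binary response and two predictors whose joint law is singular.

4. The iterates of either loop are almost surely $o(\log\log n)$. For each loop there are examples that exceed any prescribed smaller order.

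Sections 2–4 describe the algorithm, the examples, and their scope. Section 5 contains the theorems and proofs. Three elementary lemmas are in Appendix A.

Earlier work on ACE concerns other questions, such as the shape of the solutions (Buja 1990) and their estimation (Koyak 1990; Burman 1991). Mean square convergence of the inner loop is a case of Halperin's (1962) theorem. Badea and Seifert (2016) and Reich and Zalas (2023) obtained sharp rates in norm, which we use.

The closest pointwise results are positive. Powers of a product of conditional expectations converge almost surely on $L^2$. This was proved for two factors by Burkholder and Chow (1961; see also Stein 1961), and for any finite number by Delyon and Delyon (1999; see also Cohen et al. 2014). These theorems cover neither loop. The inner loop multiplies *complements* of conditional expectations, and the outer loop renormalizes at each step.

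The closest negative result is that of Burkholder (1962). He turned Menshov's (1923) divergent orthogonal series into a contraction of $L^2$ whose powers diverge almost everywhere, and we use the same principle. Iterated logarithms and dyadic reductions are familiar in such problems from Gaposhkin (1977). The new points here are that divergence occurs for the two operators ACE builds from conditional expectations, and that (1.2) is the exact tail condition excluding it in the outer loop.

## 2. THE ALGORITHM

Let $H_2(Y)$ and $H_2(X_j)$ be the spaces of mean-zero, square-integrable functions of the indicated variables. Let $H_2(X)$ be the closure of $\sum_jH_2(X_j)$. Write $P_Y$, $P_j$, $P_X$ for the orthogonal projections onto these spaces and $\|\cdot\|$ for the $L^2$ norm.

*The Inner Loop.* Start from zero and repeatedly fit the residual of $\theta$ on $X_1,\ldots,X_p$ in turn. After $m$ sweeps the additive fit is
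$$\tilde\phi^{(m)}=\theta-T^m\theta,\qquad T=(I-P_p)\cdots(I-P_1).$$
By Halperin's theorem, $\tilde\phi^{(m)}\to P_X\theta$ in mean square.

*The Outer Loop.* Start from a unit vector $\theta_0\in H_2(Y)$, and put
$$\tilde\phi_{n+1}=P_X\theta_n,\qquad \theta_{n+1}=P_Y\tilde\phi_{n+1}/\|P_Y\tilde\phi_{n+1}\| .$$
For $p=1$ this is the whole algorithm. Let $U=P_YP_X$ on $H_2(Y)$, let $\bar\lambda=\|U\|$, and let $\mathcal E=\ker(U-\bar\lambda I)$. The following is the starting hypothesis of BF's Theorem 5.4.

*Assumption 2.1.* $\bar\lambda>0$, and the projection $P_{\mathcal E}\theta_0$ is not zero.

Put $R=U/\bar\lambda$. Then $0\le R\le I$ and
$$\theta_n=R^n\theta_0/\|R^n\theta_0\|.\tag{2.1}$$
By the spectral theorem, $R^n\theta_0\to P_{\mathcal E}\theta_0$. Under Assumption 2.1 the denominators in (2.1) therefore have a positive limit. In mean square, $\theta_n\to\theta^*=P_{\mathcal E}\theta_0/\|P_{\mathcal E}\theta_0\|$ and $\tilde\phi_n\to\tilde\phi^*=P_X\theta^*$.

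## 3. EXAMPLES

We describe the two examples informally here. Suppose that an operator has orthonormal eigenfunctions $g_i$ with eigenvalues $1-\delta_i$, where $\delta_i$ decreases very quickly. Its powers remove the terms of $\sum a_ig_i$ one at a time, so the iterates trace out the remainders of an orthogonal series. Such a series can converge in mean square and be unbounded almost everywhere. The task is to make the operator come from a joint distribution.

In the first example, $X_1$ is a Gaussian sequence. The predictor $X_2$ records a random direction, together with all of $X_1$ except its component in that direction. The law of the direction can be chosen to give $T$ the required eigenfunctions, multiplied by one common normal variable.

In the second example, $X$ and $Y$ have a positive joint density, and on certain rare events they share many binary digits. An event of probability $w$ with about $L$ shared digits supports a unit-norm orthogonal series whose partial sums reach order $L/\sqrt w$ there. An amount of order $L\sqrt w$, in mean, can be passed to the rest of the space. Events with $L=2,4,8,\ldots$ can all serve the same series. Their contributions add to $\sum_j2^j\sqrt{w_j}$, which is a discrete form of (1.2).

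## 4. DISCUSSION

In both examples the squared error decreases to its infimum. Nevertheless, at almost every point the fitted value makes arbitrarily large excursions. The error criterion gives no warning, because each late excursion occupies a set of small probability.

The results concern the population algorithm. On a finite data set, convergence in norm and at every point are the same. Condition (1.2) is exact among tail bounds (Corollary 5.1), but it is not claimed to be necessary for an individual distribution.

The two loops fail for different reasons. The inner loop can fail only if the best additive fit is not attained by square-integrable components (Theorem 5.1). We do not settle whether it can fail for predictors with a joint density. The outer loop can fail even when there is a positive density and the optimal transformations exist, are bounded, and are unique up to sign.

## 5. POINTWISE BEHAVIOR IN FUNCTION SPACE

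### 5.1 Introduction

We prove the positive results first (Theorems 5.1 and 5.2) and then show that they are sharp (Theorems 5.3 and 5.4).

*Definition 5.1.* A sequence $c_n\ge1$ is *slow* if $c_n=o(\log\log n)$.

The constant sequence $1$ is slow. Throughout, put
$$\delta_i=2^{-i^2},\qquad m_i=2^{i^2+i}.$$
For a slow sequence and $N=2^L$, let $c^*(L)=\max\{c_n:n\le m_{2N}\}$. Since $\log\log m_{2N}$ is of order $L$,
$$c^*(L)=o(L).\tag{5.1}$$
The letter $C$ denotes constants that may depend on the joint distribution.

### 5.2 A Bound for All Distributions

**Theorem 5.1.** Let $p$ and the joint distribution be arbitrary.

(a) For every $\theta\in L^2$, $\tilde\phi^{(m)}=o(\log\log m)$ a.s. If $P_X\theta\in\sum_jH_2(X_j)$, then $\tilde\phi^{(m)}\to P_X\theta$ a.s.

(b) Under Assumption 2.1, $\theta_n$ and $\tilde\phi_n$ are $o(\log\log n)$ a.s.

We use two published facts about a product $T$ of orthogonal projections onto closed subspaces $M_1,\ldots,M_p$ of a real Hilbert space. First, $\|T^m(I-T)\|=O(1/m)$ (Badea and Seifert 2016; Reich and Zalas 2023, Lemma 4.1). Second, $\|T^mx\|=O(m^{-1/2})$ for $x\in\sum_jM_j^\perp$ (Reich and Zalas 2023, Theorem 4.3).

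The estimates in the next proposition are also of known types. The argument for (a) follows Sakai (1995).

**Proposition 5.1.** Let $S$ be $T$ or $R$, let $A$ be a contraction of $L^2$, and put $f_n=AS^nx$. Define $t_n=4p(\|S^nx\|^2-\lim_m\|S^mx\|^2)$, which decreases to zero.

(a) $\|f_n-f_m\|^2\le t_n-t_m$ for $n<m$.

(b) The functions $O_l=\sum_{2^l\le m<2^{l+1}}|f_{m+1}-f_m|$ satisfy $\sum_l\|O_l\|^2\le C\|x\|^2$.

*Proof.* For (a) we may take $A=I$. If $S=R$, use the spectral theorem and the inequality $(s^n-s^m)^2\le s^{2n}-s^{2m}$ on $[0,1]$.

If $S=T$, write $r_a=T^ax$. Let $d_{aj}\in H_2(X_j)$ be the function subtracted at step $j$ of sweep $a$. Then
$$D_a:=\sum_j\|d_{aj}\|^2=\|r_{a-1}\|^2-\|r_a\|^2 .$$
Choose $b\in(n,m]$ minimizing $D_b$. The residual after step $j$ is orthogonal to $H_2(X_j)$, so $\|P_jr_b\|\le\sum_{i>j}\|d_{bi}\|\le\sqrt{pD_b}$. For $n<a\le m$ it follows that
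$$|(r_{a-1}-r_a,r_b)|\le\sum_j\|d_{aj}\|\sqrt{pD_b}\le pD_a .$$
Apply the identity $\|r-r_b\|^2=\|r\|^2-\|r_b\|^2-2(r-r_b,r_b)$ to $r=r_n$ and $r=r_m$. This gives
$$\|r_n-r_b\|^2\le(2p+1)\sum_{n<a\le b}D_a,\qquad \|r_m-r_b\|^2\le(2p-1)\sum_{b<a\le m}D_a .$$
The triangle and Cauchy–Schwarz inequalities yield (a).

For (b), note that $\|S^m(I-S)\|\le C/m$ holds for $R$ as well, by the spectral theorem. Put $y_q=S^{2^{q-1}}x-S^{3\cdot2^{q-1}}x$ for $q\ge1$. By (a), $\sum_q\|y_q\|^2\le2t_0$. For $l\ge1$, telescoping gives
$$(I-S)S^{2^l}x=\sum_{q\ge l}(I-S)S^{2^{q-1}}y_q .$$
Hence $\|O_l\|\le2^l\|(I-S)S^{2^l}x\|\le C\sum_{q\ge l}2^{l-q}\|y_q\|$. Young's convolution inequality and $\|O_0\|\le2\|x\|$ finish the proof. ∎

*Proof of Theorem 5.1.* We apply the Rademacher–Menshov argument to $f_{2^l}$. For $a\le l\le b$, the binary expansion of $l-a$ splits $(a,l]$ into blocks $(a+i2^s,a+(i+1)2^s]$, at most one for each $s$. For fixed $s$, the squared norms of the increments over all such blocks in $(a,b]$ sum to at most $t_{2^a}-t_{2^b}$. Therefore
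$$\Big\|\max_{a\le l\le b}|f_{2^l}-f_{2^a}|\Big\|\le\{1+\log_2(b-a)\}(t_{2^a}-t_{2^b})^{1/2}.\tag{5.2}$$

Let $\Delta_i$ be this maximum for $a=2^{2^i}$ and $b=2^{2^{i+1}}$. Then $\sum_i4^{-i}E\Delta_i^2<\infty$, so $\Delta_i=o(2^i)$ a.s. Summing over $i$ gives $f_{2^l}=o(\log l)$ a.s. Since $O_l\to0$ a.s., we get $f_m=o(\log\log m)$ a.s. The growth bounds follow on taking $(S,A)=(T,I)$, $(R,I)$, and $(R,P_X)$.

If $P_X\theta\in\sum_jH_2(X_j)$, then $\|\tilde\phi^{(m)}-P_X\theta\|=\|T^mP_X\theta\|=O(m^{-1/2})$. There is thus a.s. convergence along $m=2^l$, and $O_l\to0$ extends it to all $m$. ∎

For later use, (5.2) and Proposition 5.1(b) also give
$$\Big\|\max_{m\le M}|(I-T^m)x|\Big\|\le C\|x\|\log\log M,\qquad M\ge16.\tag{5.3}$$

### 5.3 Convergence of the Outer Loop

**Theorem 5.2.** Suppose that Assumption 2.1 holds, that the density $k$ exists, and that (1.2) holds. Then $\theta_n\to\theta^*$ a.s. If $p=1$, then also $\tilde\phi_n\to\tilde\phi^*$ a.s.

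*Proof.* Put $f_n=P_XR^n\theta_0$. These are functions of $\mathbf X$, and $R^{n+1}\theta_0=E(f_n\mid Y)/\bar\lambda$. It suffices to show that $E(f_n\mid Y)$ converges a.s. Rescale so that $t_0<1$ in Proposition 5.1.

Let $\pi_l(n)$ be the least index $i$ with $\lfloor2^lt_i\rfloor=\lfloor2^lt_n\rfloor$. For $l\ge1$ put
$$d_{l,n}=f_{\pi_l(n)}-f_{\pi_{l-1}(n)} .$$
We have $\pi_0(n)=0$ and $\pi_l(n)\le n$. For fixed $n$ and large $l$, $t_{\pi_l(n)}=t_n$, and hence $f_{\pi_l(n)}=f_n$. Thus $f_n=f_0+\sum_ld_{l,n}$, with finitely many nonzero terms.

For fixed $l$, the function $d_{l,n}$ depends on $n$ only through $\lfloor2^lt_n\rfloor$. It therefore ranges over at most $2^l$ functions and is the same for all large $n$. Also $\|d_{l,n}\|^2\le2^{1-l}$. So $d_l^*=\max_n|d_{l,n}|$ has $\|d_l^*\|^2\le2$.

Split the integral defining the conditional expectation according to whether $k\le2^{l/4}$. This gives
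$$|E(d_{l,n}\mid Y)|\le2^{l/4}\|d_{l,n}\|+E\big(d_l^*1\{k>2^{l/4}\}\mid Y\big).$$
By Cauchy–Schwarz,
$$E\max_n|E(d_{l,n}\mid Y)|\le\sqrt2\,\Big[2^{-l/4}+P\big(\iota>\tfrac l4\log2\big)^{1/2}\Big].$$
The right side is summable by (1.2). Almost surely, then, $\sum_lE(d_{l,n}\mid Y)$ converges uniformly in $n$. Each term is eventually constant in $n$, so the sum has a limit as $n\to\infty$.

For $p=1$, repeat the argument with $f_n=R^n\theta_0$, conditioning on $X$. ∎

### 5.4 Divergence of the Inner Loop

**Theorem 5.3.** Let $c_m$ be slow. There are variables $X_1,X_2$, each uniform on $[0,1]$, and a response with $P(Y=1)=P(Y=-1)=\frac12$, such that the inner loop applied to $\theta=Y$ satisfies
$$\limsup_m|\tilde\phi^{(m)}|/c_m=\infty\quad\text{a.s.}$$
Moreover, mean-zero square-integrable functions with $\theta(Y)+\phi_1(X_1)+\phi_2(X_2)=0$ a.s. are all zero.

The last statement is BF's Assumption 5.1. The operators involving $Y$ have rank at most one. So the only hypothesis of BF that fails is compactness between the two predictors. The construction is a Gaussian Gibbs step in a random direction; the link between such steps and projections appears in Amit (1991).

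*Proof.* By (5.1), choose integers $2\le L_1<L_2<\cdots$ with $c^*(L_r)\le L_r/r^3$. Put $N_r=2^{L_r}$ and $\mathcal I_r=\{N_r+1,\ldots,2N_r\}$. These sets are disjoint; let $\mathcal I$ be their union.

Let $\omega$ consist of independent fair signs $\sigma_0,\sigma_1,\ldots$ and independent uniform variables $u_1,u_2,\ldots$ on $[0,1)$. For each $r\ge1$, apply Lemma A.1(b) with $L=L_r$, $v=\sigma_r$, and $v_Q=\sigma_r\tilde\chi_Q(u_r)$. We obtain orthonormal functions $g_i(\omega)$, $i\in\mathcal I$.

For $i\in\mathcal I_r$, $\sigma_rg_i$ is a unit-norm step function of $u_r$ on $2N_r$ equal intervals. Hence $g_i^2\le2i$ and $\sum_i\delta_ig_i^2<1$. Define a random unit vector $d(\omega)\in\ell^2(\{0\}\cup\mathcal I)$ by
$$d_i=\sqrt{\delta_i}\,g_i\quad(i\in\mathcal I),\qquad d_0=\sigma_0\Big(1-\sum_{i\in\mathcal I}d_i^2\Big)^{1/2}.$$
Its coordinates are nonzero and mutually orthogonal in $L^2$.

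*The predictors.* Let $G=(G_i)$ be independent standard normal variables with the same index set, independent of $\omega$. Put
$$Z=\sum_id_iG_i,\qquad X_1=G,\qquad X_2=(\omega,\ G-Zd).$$
Both predictors have nonatomic laws on standard Borel spaces. They can therefore be recoded as uniform variables without changing their $\sigma$-fields, up to null sets.

Given $\omega$, the variable $Z$ is standard normal and uncorrelated with $G-Zd$. So $Z$ is independent of $X_2$. The functions $z_i=Zg_i$ are orthonormal, and
$$P_2z_i=0,\qquad P_1z_i=\sum_lE(d_lg_i)G_l=\sqrt{\delta_i}\,G_i,\qquad (I-P_2)G_i=Zd_i=\sqrt{\delta_i}\,z_i .$$
Consequently
$$Tz_i=(1-\delta_i)z_i,\qquad i\in\mathcal I.\tag{5.4}$$

*Large excursions.* Let $f_r=Z\sigma_r=N_r^{-1/2}\sum_{i\in\mathcal I_r}z_i$. By (5.4) and Lemma A.2, for $i\in\mathcal I_r$ the function $(I-T^{m_i})f_r$ differs from $ZN_r^{-1/2}\sum_{N_r<l\le i}g_l$ by at most $2^{-i}$ in norm. The maximum of these errors has norm at most $1$. Lemma A.1, with $t=u_r$, now gives
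$$L_r^{-1}\max_{m\le m_{2N_r}}|(I-T^m)f_r|\ge|Z|/8-o_P(1).\tag{5.5}$$
Put $f_r'=f_r1\{|Z|\le r\}$. Since $\|f_r-f_r'\|\to0$, (5.3) shows that (5.5) also holds for $f_r'$.

Define $\Gamma f=\sup_m|(I-T^m)f|/c_m$ and $b_r=f_r'/r^2$. Then $Eb_r=0$ and $\|b_r\|_\infty\le1/r$. By the choice of $L_r$, $\Gamma b_r\to\infty$ in probability.

*The response.* We use a category argument of the kind introduced by Saks (1927). In the Banach space of bounded mean-zero functions of $(X_1,X_2)$, let
$$\mathcal G_q=\{f:P(\Gamma f>q)>1-1/q\},\qquad q=1,2,\ldots.$$
Each $\mathcal G_q$ is open, because $\Gamma$ is an increasing limit of finite maxima that are continuous in probability.

To see that it is dense, fix $f$. On the event $\{\Gamma b_r>2q\}$, subadditivity shows that at most one of the functions $f+lb_r$, $1\le l\le2q$, has $\Gamma\le q$. For some such $l$, therefore,
$$P\{\Gamma(f+lb_r)\le q\}\le1/(2q)+P(\Gamma b_r\le2q).$$
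This is less than $1/q$ for large $r$, while $\|lb_r\|_\infty\to0$.

By Baire's theorem some $f$ has $\Gamma f=\infty$ a.s. Scale it so that $|f|\le\frac12$, and take $Y=\pm1$ with $E(Y\mid X_1,X_2)=f$. Then $T(Y-f)=Y-f$, so $\tilde\phi^{(m)}=(I-T^m)f$. This proves the divergence.

*No exact relation.* Suppose that $\theta(Y)+\phi_1+\phi_2=0$. The function $\theta$ is a multiple of $Y$, and $Y$ has positive conditional variance given the predictors. So $\theta=0$.

For almost every fixed $\omega$, $\phi_1(G)$ is then a function of $G-Zd$. Consider the continuous function
$$\Psi(a)=E\big[\phi_1(G)\exp(\textstyle\sum_ia_iG_i-|a|^2/2)\big],\qquad a\in\ell^2 .$$
The component of $a$ along $d(\omega)$ contributes an independent factor of mean one. So $\Psi$ is invariant under translation by multiples of $d(\omega)$, for almost every $\omega$. These directions span a dense subspace, since $E(\sum a_id_i)^2=\sum a_i^2Ed_i^2>0$ for $a\ne0$. Hence $\Psi\equiv\Psi(0)=0$. The exponentials span a dense subspace of $L^2(G)$, so $\phi_1=0$, and then $\phi_2=0$. ∎

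### 5.5 Divergence of the Outer Loop

**Theorem 5.4.** In each of cases (a) and (b) there is a pair $(X,Y)$ with the following properties. Both variables are uniform on $[-1,1]$, and $k\ge\frac12$. The maximal correlation is $\rho=1/20$. The optimal transformations exist, are bounded, and are unique up to sign. The start $\theta_0=Y/\|Y\|$ satisfies Assumption 2.1.

(a) Let $\tau$ be positive and nonincreasing on $[0,\infty)$, with $\int_0^\infty\sqrt\tau=\infty$. The pair can be chosen so that $P(\iota>t)\le\tau(t)$ for all large $t$ and
$$\limsup_n|\theta_n|=\limsup_n|\tilde\phi_n|=\infty\quad\text{a.s.}$$

(b) Let $c_n$ be slow. The pair can be chosen so that
$$\limsup_n|\theta_n|/c_n=\limsup_n|\tilde\phi_n|/c_n=\infty\quad\text{a.s.}$$

Theorems 5.2 and 5.4(a) together give the exact criterion.

**Corollary 5.1.** Let $\tau$ be positive and nonincreasing on $[0,\infty)$. Consider all bivariate laws having a density $k$ with $P(\iota>t)\le\tau(t)$ for large $t$, and all starts satisfying Assumption 2.1. ACE converges a.s. for every such law and start if and only if $\int_0^\infty\sqrt\tau<\infty$.

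Taking $\tau(t)=(t\log t)^{-2}$ for large $t$ gives divergence with $E\iota^2<\infty$.

We prove both cases of the theorem together, setting $c_n\equiv1$ in case (a). The proof takes three propositions. Write $\nu_j=2^{2^j+2}$.

**Proposition 5.2.** There are nonempty finite sets $\mathcal J_0,\mathcal J_1,\ldots$ of integers at least 2, each lying to the right of its predecessor, and positive numbers $w_j,\mu_j$ ($j\in\mathcal J=\bigcup_r\mathcal J_r$) and $\Lambda_r$, with the following properties. Put $L_r=2^{\max\mathcal J_r}$ and $N_r=2^{L_r}$. Then
$$w_j\ge1/\nu_j,\qquad\sum_{j\in\mathcal J_r}\mu_j=1,\qquad\sum_{j\in\mathcal J}w_j/\mu_j\le1,\tag{5.6}$$
$$2^j\sqrt{w_j}/\mu_j=\Lambda_r\quad(j\in\mathcal J_r),\qquad\Lambda_r\ge4^rN_{r-1}c^*(L_r)\quad(r\ge1).\tag{5.7}$$
In case (a) we also have
$$2\sum_{i\in\mathcal J,\ i\ge j}w_i\le\tau(2^{j+1})\qquad(j\ge2).\tag{5.8}$$

*Proof.* In case (b), take $\mathcal J_r=\{j_r\}$, $\mu_{j_r}=1$, and $w_{j_r}=2^{-r-1}$. Then $\Lambda_r=2^{-(r+1)/2}L_r$. By (5.1), it suffices to choose each $j_r$ large enough.

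In case (a), put $\tau_j=\min\{\tau(2^{j+1})/2,\,4^{-j}\}$ and $w_j=\tau_j-\tau_{j+1}$. This gives (5.8). The hypothesis on $\tau$ implies $\sum_j2^j\sqrt{\tau_j}=\infty$. Since $\sqrt{\tau_j}\le\sum_{i\ge j}\sqrt{w_i}$, the numbers $\beta_j=2^j\sqrt{w_j}\le1$ also have infinite sum. Discard the indices with $w_j<1/\nu_j$, whose contribution to this sum is finite.

Choose the sets recursively. Put $A_0=1$ and $A_r=4^rN_{r-1}$. Take $\mathcal J_r$ among the remaining indices so that
$$A_r\le\Lambda_r:=\sum_{j\in\mathcal J_r}\beta_j\le A_r+1,$$
and so far to the right that $4^{-\min\mathcal J_r}(A_r+1)^2\le2^{-r-1}$. Set $\mu_j=\beta_j/\Lambda_r$. Then $w_j/\mu_j=4^{-j}\beta_j\Lambda_r$, and these terms sum over $\mathcal J_r$ to at most $2^{-r-1}$. ∎

*The underlying space.* Note that $\sum_{\mathcal J}w_j\le1$. Let $\Omega$ carry the following independent variables:

- a label $J$ with $P(J=j)=w_j$ for $j\in\mathcal J$, and any remaining mass at $0$;
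- for each $j\in\mathcal J$, a Bernoulli variable $B_j$ with mean $\mu_j$, a fair sign $\sigma_j$, and a uniform variable $u_j$ on $[0,1)$.

Define
$$h_j=\alpha_j\Big(\frac{1\{J=j\}}{\sqrt{w_j}}+\frac{\sqrt{w_j}}{\mu_j}B_j\Big),\qquad\alpha_j=(1+2w_j+w_j/\mu_j)^{-1/2},$$
and write $\bar h_j=Eh_j$. Then $Eh_j^2=1$. By (5.6),
$$\tfrac12\le\alpha_j<1,\qquad h_j^2\le4/w_j\le4\nu_j,\qquad\bar h_j\le2\sqrt{w_j},\qquad\sum_j\bar h_jh_j\le4.\tag{5.9}$$

The variable $s_j=(\sigma_j,\lfloor2^{2^j+1}u_j\rfloor)$ is uniform on $\nu_j$ values. Let
$$V_j=\{h_j\gamma(s_j):E\gamma(s_j)=0\}.$$
These finite-dimensional spaces consist of bounded functions. They are orthogonal to one another and to all functions of $(J,(B_j))$. Let $V$ be their closed sum. With primes denoting evaluation at a second point of $\Omega$, the projection onto $V_j$ has kernel
$$h_jh_j'\,(\nu_j1\{s_j=s_j'\}-1).\tag{5.10}$$

*The orthonormal system.* Use the notation of Appendix A. Put $e_0=\sigma_jh_j\chi_{[0,1)}(u_j)$ with $j=\max\mathcal J_0$. For $r\ge1$, put $v_r=\sigma_jh_j$ with $j=\max\mathcal J_{r-1}$. By (5.9), $|v_r|\le4\sqrt{N_{r-1}}\le N_{r-1}$.

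Fix $r\ge1$. Assign each level $l<L_r$ to the least $j\in\mathcal J_r$ with $l<2^j$. The set $\mathcal L_j$ of levels assigned to $j$ has at least $2^{j-1}$ members. For a dyadic interval $Q$ with level in $\mathcal L_j$, put $v_Q=\sigma_jh_j\tilde\chi_Q(u_j)$. This function lies in $V_j$.

Apply Lemma A.1(b) to $v_r$ and these $v_Q$. It gives functions $g_i$, $i\in\mathcal I_r=\{N_r+1,\ldots,2N_r\}$. The $g_i$ for all $r\ge1$, together with $e_0$, are orthonormal. For $i\in\mathcal I_r$, $g_i$ is a unit vector in the sum of the $V_j$ with $j\le\max\mathcal J_r$. The diagonal of (5.10) therefore gives
$$g_i^2\le\sum_{j\le\max\mathcal J_r}4\nu_j^2\le128N_r^2\le128i^2 .$$
All these indices exceed 16, so $\sum_i\delta_i\|g_i\|_\infty^2\le\frac12$.

Each of $e_0$, $v_r$, $v_Q$ lies in a single $V_j$. Working within each $V_j$, we can thus complete $\{e_0\}\cup\{g_i\}$ to an orthonormal basis of $V$ by bounded functions $e_1,e_2,\ldots$. Choose $\epsilon_l>0$ with $\sum_{l\ge1}\epsilon_l\|e_l\|_\infty^2\le\frac12$.

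*The joint law.* Put $\kappa_j=\nu_jh_jh_j'1\{s_j=s_j'\}$. On $\Omega\times\Omega$ define
$$k=1+\rho\sum_{j\in\mathcal J}\big[\kappa_j-\bar h_j(h_j+h_j')+\bar h_j^2\big]-\rho\sum_i\delta_ig_ig_i'-\rho\sum_{l\ge1}\epsilon_le_le_l' .\tag{5.11}$$

**Proposition 5.3.** The function $k$ is a symmetric probability density for the product measure. Both its marginals are the given law on $\Omega$, and $k\ge\frac12$. On mean-zero functions its conditional expectation operator is $\rho K$, where
$$0\le K\le I,\qquad\ker(I-K)=\operatorname{span}\{e_0\},\qquad Kg_i=(1-\delta_i)g_i .$$
In case (a), $P(\log k>t)\le\tau(t)$ for $t\ge8$, under the law with density $k$.

*Proof.* We have $\iint\kappa_j=\bar h_j^2\le4w_j$, so (5.11) converges absolutely in $L^1$. Its last two sums together have modulus at most $1$ before multiplication by $\rho$. By (5.9),
$$1-9\rho\le k\le\tfrac54+\rho\sum_j\kappa_j .\tag{5.12}$$
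Each term after the initial $1$ integrates to zero in either variable. This proves the assertions about the density.

The $j$th bracket in (5.11) equals (5.10) plus $(h_j-\bar h_j)(h_j'-\bar h_j)$. Define $Da=\sum_ja_j(h_j-\bar h_j)$ for $a\in\ell^2(\mathcal J)$. Independence of $J$ and the $B_j$ gives
$$\|Da\|^2\le\sum_ja_j^2\alpha_j^2(1+w_j/\mu_j)<|a|^2\qquad(a\ne0).$$
Thus $0\le DD^*\le I$, and $1$ is not an eigenvalue of $DD^*$. The range of $D$ is orthogonal to $V$.

Testing (5.11) against bounded functions shows that $K=DD^*$ on the orthogonal complement of $V$. On $V$, the operator $K$ has eigenvalues $1$, $1-\delta_i$, and $1-\epsilon_l$ at $e_0$, $g_i$, and $e_l$ respectively. This proves the assertions about $K$.

For the tail, fix an integer $j\ge3$. Let $F_j$ be the event that $s_i=s_i'$ for some $i\in\mathcal J$ with $i\ge j$. Since $\kappa_i\le4\nu_i^2$, off $F_j$ we have
$$k\le\tfrac54+8\rho\nu_{j-1}^2\le8\cdot2^{2^j}\le\exp(2^j).$$
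Let $W_j=\sum_{i\in\mathcal J,\,i\ge j}w_i$. Under the product measure, $F_j$ has probability at most $W_j$ by (5.6), and it is independent of the $\kappa_i$ with $i<j$. Integrating (5.12) over $F_j$ gives
$$P(\log k>2^j)\le(\tfrac54+4\rho)W_j+4\rho W_j\le2W_j\le\tau(2^{j+1}).$$
Monotonicity of $\tau$ covers $2^j\le t<2^{j+1}$. ∎

Now put
$$f=e_0+\sum_{r\ge1}\frac{v_r}{2^rN_{r-1}}=e_0+\sum_ia_ig_i,\qquad a_i=\frac1{2^rN_{r-1}\sqrt{N_r}}\quad(i\in\mathcal I_r).$$
This function is bounded and has mean zero.

**Proposition 5.4.** Almost surely on $\Omega$,
$$\limsup_n|K^{2n}f|/c_n=\limsup_n|K^{2n+1}f|/c_{n+1}=\infty .$$

*Proof.* For $r\ge1$ and $0\le t\le1$ define
$$H_r(t)=\sum_{j\in\mathcal J_r}\sigma_j\alpha_j\frac{\sqrt{w_j}}{\mu_j}B_j\,\Phi_{\mathcal L_j}(t,u_j).$$
Consider the events
$$\{B_j=1,\ \Phi_{\mathcal L_j}(u_j,u_j)\ge|\mathcal L_j|/16\},\qquad j\in\mathcal J_r .$$
They are independent, and by Lemma A.1(a) the $j$th has probability at least $\mu_j/7$. So at least one occurs with probability at least $1-e^{-1/7}$.

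On the $j$th event, the $j$th term of $H_r(u_j)$ has modulus at least
$$\frac12\cdot\frac{\sqrt{w_j}}{\mu_j}\cdot\frac{2^{j-1}}{16}=\frac{\Lambda_r}{64}.$$
The events do not involve the signs. Whatever the other terms are, one of the two values of $\sigma_j$ makes $|H_r(u_j)|$ at least this large. Hence
$$P\{\sup_t|H_r(t)|\ge\Lambda_r/64\}\ge(1-e^{-1/7})/2 .$$
The processes $H_r$ are independent. By the second Borel–Cantelli lemma, almost surely $\sup_t|H_r(t)|\ge\Lambda_r/64$ for infinitely many $r$.

The label $J$ lies in at most one $\mathcal J_r$. For every other $r$, the function $F(t)$ of Lemma A.1(b) is $tv_r+H_r(t)$. Write $S_i=\sum_{l\le i}a_lg_l$. The completed blocks and the term $tv_r$ contribute at most $1$ to $|S_i|$. By (5.7), almost surely
$$\max_{i\in\mathcal I_r}|S_i|\ge2^rc^*(L_r)/64-1\quad\text{for infinitely many }r.$$

By Lemma A.2, for $m=m_i$ and $m=m_i+1$ the difference $K^mf-(f-S_i)$ has norm at most $2^{-i}\|f\|$. It therefore tends to zero a.s. as $i\to\infty$. Take $n=m_i/2$. For $i\in\mathcal I_r$, both $c_n$ and $c_{n+1}$ are at most $c^*(L_r)$, and the proposition follows. ∎

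*Proof of Theorem 5.4.* Let $(\xi,\eta)$ have density $k$. The space $\Omega$ is standard and nonatomic. So we can recode $\xi$, one-to-one up to null sets, as a variable $X$ uniform on $[-1,1]$.

Recode $\eta$ as a uniform variable on $[0,1]$, and apply Lemma A.3 to a small positive multiple of $f$, using independent randomization. This gives $Y$, uniform on $[-1,1]$ and conditionally independent of $\xi$ given $\eta$. Moreover, $\eta$ is a function of $Y$, and $E(Y\mid\eta)=\gamma f(\eta)$ with $\gamma>0$.

The density of $(X,Y)$ relative to the product of its marginals is $k(\xi,\eta)$. The lower bound and the tail bound therefore follow from Proposition 5.3. Also
$$U\theta=\rho^2K^2E(\theta\mid\eta).$$
Hence $\bar\lambda=\rho^2$, and $\mathcal E$ is spanned by $e_0(\eta)$. The unit vectors maximizing $\|P_X\theta\|$ are exactly those in $\mathcal E$. So the optimal transformations are $\pm(e_0(\eta),\rho e_0(\xi))$. Since $E[Ye_0(\eta)]=\gamma$, Assumption 2.1 holds.

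Finally, for $n\ge1$,
$$\theta_n=\frac{K^{2n}f(\eta)}{\|K^{2n}f\|},\qquad\tilde\phi_{n+1}=\frac{\rho K^{2n+1}f(\xi)}{\|K^{2n}f\|}.$$
The denominators tend to $1$, and Proposition 5.4 completes the proof. ∎

## APPENDIX A: THREE LEMMAS

### A.1 Orthogonal Series With Large Partial Sums

Menshov's example rests on the Hilbert matrix. We need a version in which each term depends on finitely many binary digits, so we use the dyadic shift of Petermichl (2000) instead.

A dyadic interval $Q\subset[0,1)$ has *level* $l$ if $|Q|=2^{-l}$. The Haar function $\chi_Q$ equals $|Q|^{-1/2}$ on the left half of $Q$ and $-|Q|^{-1/2}$ on the right half. Let $\tilde\chi_Q$ equal $|Q|^{-1/2}$ on the middle half of $Q$ and $-|Q|^{-1/2}$ on its outer quarters. Both vanish off $Q$. For a nonempty finite set $\mathcal L$ of levels, put
$$\Phi_{\mathcal L}(t,u)=\sum_{Q:\ \mathrm{level}(Q)\in\mathcal L}\Big(\int_0^t\chi_Q\Big)\tilde\chi_Q(u).$$

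**Lemma A.1.** (a) The functions $1$ and $\tilde\chi_Q$ are orthonormal. For $u$ uniform,
$$P\{\Phi_{\mathcal L}(u,u)\ge|\mathcal L|/16\}\ge1/7 .$$
If $\mathcal L=\{0,\ldots,L-1\}$, then $\Phi_{\mathcal L}(u,u)/L\to1/8$ in probability as $L\to\infty$.

(b) Let $N=2^L$. Let $v$ and $v_Q$, for $Q$ of level less than $L$, be orthonormal random variables, and put $F(t)=tv+\sum_Q(\int_0^t\chi_Q)v_Q$. Their span has an orthonormal basis $g_{N+1},\ldots,g_{2N}$ such that
$$N^{-1/2}\sum_{N<l\le N+i}g_l=F(i/N),\qquad1\le i\le N.$$
The full sum is $v$, and the largest modulus of these partial sums is $\sup_{0\le t\le1}|F(t)|$.

*Proof.* If $Q_-$ and $Q_+$ are the left and right halves of $Q$, then $\tilde\chi_Q=(\chi_{Q_+}-\chi_{Q_-})/\sqrt2$. This gives orthonormality.

Direct evaluation gives $\Phi_{\mathcal L}(u,u)=\sum_{l\in\mathcal L}\psi(2^lu\bmod1)$. Here $\psi(x)=\min(x,1-x)$ on $[\frac14,\frac34)$, and $\psi(x)=-\min(x,1-x)$ elsewhere. The function $\psi$ has mean $\frac18$ and is at most $\frac12$. The probability $q$ in (a) therefore satisfies $\frac18\le q/2+(1-q)/16$, so $q\ge1/7$. The limit follows from the ergodic theorem for the doubling map.

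For (b), the assignment $1\mapsto v$, $\chi_Q\mapsto v_Q$ is an isometry on the step functions with $N$ equal steps. Let $g_{N+i}$ be the image of $\sqrt N\,1_{[(i-1)/N,\,i/N)}$. The partial sums are the images of $1_{[0,i/N)}$, and these images equal $F(i/N)$. Finally, $F(0)=0$, $F(1)=v$, and $F$ is linear between consecutive multiples of $1/N$. ∎

### A.2 Widely Separated Eigenvalues

**Lemma A.2.** Let $g_l$ be orthonormal functions indexed by a set of positive integers, and let $a\in\ell^2$. For $m_i\le m\le2m_i$,
$$\Big\|\sum_la_l(1-\delta_l)^mg_l-\sum_{l>i}a_lg_l\Big\|\le2^{-i}|a| .$$

*Proof.* For $l\le i$, $(1-\delta_l)^m\le\exp(-2^i)\le2^{-i}$. For $l>i$, $1-(1-\delta_l)^m\le2m_i\delta_{i+1}=2^{-i}$. ∎

### A.3 A Uniform Response

The last lemma is an explicit martingale coupling, of a kind studied in general by Nutz et al. (2024).

**Lemma A.3.** Let $x$ be uniform on $[0,1]$, and let $f$ have mean zero with $|f|\le\frac18$. There is a variable $Y$, uniform on $[-1,1]$, such that $x$ is a.s. a function of $Y$ and $E(Y\mid x)=f(x)/2$.

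*Proof.* Define $a(x)$ and $b(x)$ by
$$a-b=x-\tfrac12,\qquad a^2+b^2=\tfrac54+2\int_0^xf,\qquad a+b>0.$$
Since $|\int_0^xf|\le1/16$, we have $(a+b)^2\ge2$. So $a$ and $b$ are Lipschitz and exceed $\frac18$. Differentiation gives, almost everywhere,
$$a'=q:=\frac{b+f}{a+b}\in(0,1),\qquad b'=q-1 .$$
Thus $a$ increases strictly from $\frac12$ to $1$, and $b$ decreases strictly from $1$ to $\frac12$.

Given $x$, let $Y$ take the values $a$, $-b$, $x/2$, $-x/2$ with probabilities $q/2$, $(1-q)/2$, $1/4$, $1/4$. The four branches are one-to-one, and their ranges partition $[-1,1]$ up to endpoints. Each produces density $\frac12$ on its range. The conditional mean is $\{qa-(1-q)b\}/2=f/2$. ∎
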